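# SHARP EXPONENTIAL BOUNDS FOR THE MEAN ERROR OF KERNEL REGRESSION ESTIMATES UNDER EXPONENTIAL MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $D(Q_n)$ be the $L_1$ error of the Nadaraya–Watson estimate on $R^r$, with $h\to0$ and $nh^r\to\infty$. The known bound $P\{D(Q_n)>\varepsilon\}\le e^{-cn}$ assumes a bounded response. We replace boundedness by an exponential moment, for kernels comparable to a radially nonincreasing function, and obtain the best possible distribution-free order of the exponent. For Ahlfors regular designs and matching upper and lower tail conditions, we find the exact order for every such kernel and bandwidth. This order is $o(n)$ and depends on the tail of the kernel. For bounded responses and designs with a density, we give an explicit exponent valid for every probability density kernel. It is exact for small $\varepsilon$ unless the response is noise-free.

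## 1. INTRODUCTION

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ in $R^r\times R$ with $E|Y|<\infty$. Write $Z^n$ for the sample, $F$ for the distribution of $X$, and $Q(x)=E(Y|X=x)$. Given a probability density $K$ and a bandwidth $h=h_n>0$, the estimate of Nadaraya (1964) and Watson (1964) is

$$Q_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=K\Big(\frac{X_i-x}{h}\Big)\Big/\sum_{j=1}^nK\Big(\frac{X_j-x}{h}\Big),$$

with $W_{ni}(x)=1/n$ if the denominator vanishes. The mean error of an estimate $g_n$ is

$$D(g_n)=\int|g_n(x)-Q(x)|F(dx).$$

For bounded $Y$ and $F$ with a density, Devroye and Wagner (1980) gave conditions for $D(Q_n)\to0$ a.s. In the same setting, Zhao (1985) proved that for each $\varepsilon>0$ there is a $c>0$ with

$$P\{D(Q_n)>\varepsilon\}\le e^{-cn}\quad\text{for large }n,\tag{1}$$

provided that $K$ is bounded away from zero near the origin, $h\to0$ and $nh^r\to\infty$. Devroye and Krzyżak (1989) removed the density assumption for regular kernels. For strong consistency with unbounded $Y$, see Zhang (1995) and Walk (2005). For large deviations of $Q_n$ at a fixed point, see Louani (1999) and Mokkadem, Pelletier and Thiam (2008). For the exact exponent of the $L_1$ error in density estimation, see Louani (2000). To our knowledge, these works determine neither what replaces (1) for unbounded $Y$ nor the best constant in (1) at a given distribution. We study these two questions.

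Let $\|\cdot\|$ be the $L_2$ or $L_\infty$ norm, and let $S_{x,\rho}$ be the closed ball with center $x$ and radius $\rho$. Fix a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $\psi(1)=1$. We use the following conditions.

(i) $\kappa H(\|x\|)\le K(x)\le H(\|x\|)$ for some $\kappa\in(0,1]$ and some nonincreasing $H:[0,\infty)\to[0,\infty)$.

(ii) $h\to0$ and $nh^r\to\infty$.

(iii) $E\exp\psi(|Y|/A)<\infty$ for some $A>0$.

For $\varepsilon>0$ and $n\varepsilon\ge1$, let $y_n^*\ge1$ solve $y\psi(y)=n\varepsilon$, and put $u_n=n\varepsilon/y_n^*$. If $\psi(t)=t^q$ with $q\ge1$, then $u_n=(n\varepsilon)^{q/(q+1)}$.

**Theorem 1.** *Assume (i) and (ii).*

*(a) For every distribution of $(X,Y)$ satisfying (iii), every $\varepsilon>0$ and all large $n$,*

$$P\{D(Q_n)>\varepsilon\}\le e^{-cu_n},$$

*where $c>0$ depends only on $r,\kappa,A$.*

*(b) For each $K$, $\psi$ and $\{h_n\}$ there is a distribution satisfying (iii) with $A=2$, in which $X$ has a density, such that $P\{D(Q_n)>\varepsilon\}\ge e^{-17u_n}$ for every $\varepsilon>0$ and all large $n$.*

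Under two further conditions we can find the order at each individual distribution.

(iv) There are $d\in(0,r]$ and $\beta_1,\beta_2>0$ such that $\beta_1\rho^d\le F(S_{x,\rho})\le\beta_2\rho^d$ for all $x\in\operatorname{supp}F$ and $0<\rho\le1$.

(v) There is a $B>0$ such that, for all large $t$, $P(Y>t|X)\ge e^{-\psi(Bt)}$ a.s.

Condition (iv) is Ahlfors regularity. It holds with $d=r$ for a density on a cube that lies between two positive constants. It also covers uniform distributions on compact smooth submanifolds of positive dimension. Put

$$G(s)=H(s^{1/d}/h),\qquad\Theta(a)=\int_0^1G(\max(s,a))\,ds.$$

Let $y_n$ be the supremum of the numbers $y\ge1$ satisfying

$$\psi(y)\,\Theta(\varepsilon/y)<\Theta(\psi(y)/n),\tag{2}$$

and put $v_n=n\varepsilon/y_n$. We shall see that $y_n$ is well defined for large $n$.

**Theorem 2.** *Assume (i)–(v). For every $\varepsilon>0$ and all large $n$,*

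$$e^{-Cv_n}\le P\{D(Q_n)>\varepsilon\}\le e^{-cv_n},$$

*where $c,C>0$ depend only on $r,d,\beta_1,\beta_2,\kappa,A,B$. The upper bound does not need (v). Moreover $v_n=o(n)$, so (1) fails for every $\varepsilon$.*

*For $\psi(t)=t^q$, $q\ge1$, the order of $v_n$ for the usual kernels is as follows.*

| Kernel satisfying (i) | Order of $v_n$ |
|---|---|
| compact support | $nh^d+n\varepsilon(nh^d)^{-1/q}$ |
| Gaussian | $nh^d(\log(1/h))^{d/2}+(n\varepsilon)^{q/(q+1)}$ |
| $H(t)\asymp(1+t)^{-d(1+\gamma)}$, $d(1+\gamma)>r$ | $n(\varepsilon^qh^{d\gamma})^{1/(q+\gamma)}+(n\varepsilon)^{(q+q\gamma)/(q+q\gamma+\gamma)}$ |

For example, take $X$ uniform on $[0,1]$, $Q$ bounded, independent standard normal noise, and $h=n^{-1/2}$. Then $-\log P\{D(Q_n)>\varepsilon\}$ has order $n^{2/3}$ for the Gaussian kernel, $n^{3/4}$ for the window kernel, and $n^{5/6}$ for the Cauchy kernel.

A bounded response may be rescaled so that $0\le Y\le1$. In this case define

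$$\phi(x,z)=\inf_{t\in R}E(e^{t(Y-z)}|X=x),$$

$$\Gamma(\lambda)=\int\max_{0\le z\le1}\{\phi(x,z)+\lambda|z-Q(x)|\}F(dx),\qquad\Phi(\varepsilon)=\inf_{\lambda\ge0}\{\Gamma(\lambda)-\lambda\varepsilon\}.$$

The next result contains Zhao's theorem and removes its condition on the kernel.

**Theorem 3.** *Suppose that $0\le Y\le1$, $F$ has a density, $K$ is any probability density, and (ii) holds. Let $0<\varepsilon<E\max(Q(X),1-Q(X))$.*

*(a) We have*

$$\limsup_{n\to\infty}P\{D(Q_n)>\varepsilon\}^{1/n}\le\Phi(\varepsilon)\le1-\varepsilon^2/2.$$

*(b) Suppose also that either $\varepsilon\le s^4/9$, where $s^2=E(Y-Q(X))^2$, or both $0$ and $1$ a.s. belong to the support of the conditional law of $Y$ given $X$. Then*

$$\lim_{n\to\infty}P\{D(Q_n)>\varepsilon\}^{1/n}=\Phi(\varepsilon).$$

*In these two cases, $\liminf_nP\{D(g_n)>\varepsilon\}^{1/n}\ge\Phi(\varepsilon)$ for every estimate $g_n$ whose mean error tends to zero in probability whenever $X$ has a density and $0\le Y\le1$.*

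Section 2 contains the lemmas, the main one being a distribution-free maximal inequality for sample averages over balls. The theorems are proved in Section 3.

## 2. SOME LEMMAS

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, nor on $\varepsilon$ except in (1). How large $n$ must be may depend on $\varepsilon$, $K$, $\psi$, $\{h_n\}$ and the distribution. We write $I(\cdot)$ for an indicator, $F_n$ for the empirical measure of $X_1,\dots,X_n$, and

$$w_i=\int W_{ni}(x)F(dx).$$

By convexity, $\psi(t)/t$ is nondecreasing. In particular $\psi(t)\ge t$ for $t\ge1$, so $y_n^*\le\sqrt{n\varepsilon}$. Also $y_n^*\to\infty$.

**Lemma 1** (Besicovitch). *There is an integer $\sigma=\sigma(r)$ with the following property. If each point of a finite set $E\subset R^r$ is the center of a given closed ball, then $E$ is covered by $\sigma$ subfamilies of these balls, each consisting of pairwise disjoint balls.*

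A proof valid for any norm is in Füredi and Loeb (1994).

**Lemma 2.** *If (i) and (ii) hold and $Y$ is bounded, then (1) holds for every $F$ and every $\varepsilon>0$.*

*Proof.* Devroye and Krzyżak (1989) prove this under (ii), with the convention $0/0=0$, for all regular kernels. These are the kernels for which, for some $\alpha,\rho_0>0$,

$$K(x)\ge\alpha I(\|x\|\le\rho_0),\qquad\int\sup_{u\in S_{x,\rho_0}}K(u)\,dx<\infty.$$

A probability density satisfying (i) is regular. Changing the convention changes the mean error by at most $\|Y\|_\infty$ times the $F$-measure of the set where the denominator vanishes. That measure is the mean error of their estimate for $Y\equiv1$, so their theorem applies to it as well. ∎

For $\xi_1,\dots,\xi_n\ge0$ define

$$M_\xi(x)=\max_\rho\frac{\sum_i\xi_iI(X_i\in S_{x,\rho})}{\sum_iI(X_i\in S_{x,\rho})},$$

where the maximum is over the $\rho>0$ giving a nonzero denominator. Zhao (1985, Lemma 3) used the covering lemma to control sparsely occupied balls of one fixed radius. To treat all radii and all $F$, we combine it with the second-sample device of Vapnik and Chervonenkis (1971).

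**Lemma 3.** *There is a constant $C_0=C_0(r)$ such that, for every $F$, every $n\ge1$ and $N\ge1$, and all nonnegative measurable functions $\xi_1,\dots,\xi_n$ of $Z^n$,*

$$\int M_\xi\,dF\le C_0\Big\{\Big(\frac1n\sum_i\xi_i^{3/2}\Big)^{2/3}+\frac Nn\max_i\xi_i\Big\}$$

*with probability at least $1-2ne^{-N}$.*

*Proof.* For $m=1,\dots,n$ put

$$s_m=\Big(\frac1m\sum_i\xi_i^{3/2}\Big)^{2/3},\qquad E_m=\{M_\xi>s_m\},\qquad T_m=16\sigma\Big(2m\log\frac{2en}m+N\Big).$$

We first show that

$$P\{nF(E_m)>T_m\}\le2e^{-N}.\tag{3}$$

By Jensen's inequality, each $x\in E_m$ is the center of a ball $S$ with

$$1\le nF_n(S)<m\sum_{X_i\in S}\xi_i^{3/2}\Big/\sum_i\xi_i^{3/2}.$$

A disjoint family of such balls therefore contains at most $m$ of $X_1,\dots,X_n$, and has at most $m$ members.

Draw $X_{n+1},\dots,X_{2n}$ independently from $F$, independently of $Z^n$. Given $Z^n$ with $nF(E_m)>T_m$, Chebyshev's inequality shows that with probability at least $1/2$, at least $T_m/2$ of the new points fall in $E_m$. Apply Lemma 1 to these points. We obtain a union of at most $m$ disjoint balls, centered at points of the pooled sample, that contains at least $T_m/(2\sigma)$ new points and at most $m$ old points. Points are counted with multiplicity.

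To bound the probability that such a union exists, use exchangeability: fix the $2n$ pooled points, and let the old indices be a uniformly random subset of size $n$.

Consider $j$ disjoint balls centered at pooled points. The set $J$ of indices they cover is determined by the $j$ centers and the numbers of pooled points in the balls. These numbers are positive and sum to at most $2n$. Hence the number of possible sets $J$ is at most

$$\sum_{j\le m}\binom{2n}j^2\le(2en/m)^{2m}.$$

If $\#J\ge T_m/(2\sigma)$, then $m\le\#J/4$. By the inequality of Hoeffding (1963) for sampling without replacement, $J$ contains at most $m$ old indices with probability at most $e^{-\#J/8}$. The union thus exists with probability at most

$$(2en/m)^{2m}e^{-T_m/(16\sigma)}=e^{-N}.$$

This proves (3).

Now suppose that $nF(E_m)\le T_m$ for all $m$, and that not all $\xi_i$ vanish. We have $M_\xi\le\max_i\xi_i\le s_1$. If $s_m\le t<s_{m-1}$ with $2\le m\le n$, then $m/n\le2(s_n/t)^{3/2}$. Since $x\log(2e/x)\le Cx^{5/6}$ on $(0,1]$,

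$$F\{M_\xi>t\}\le T_m/n\le C(s_n/t)^{5/4}+16\sigma N/n.$$

Integrate this over $s_n\le t<\max_i\xi_i$, and use the bound $1$ for $t<s_n$. The lemma follows. ∎

**Lemma 4.** *Assume (i)–(iii). Let $\varepsilon>0$, and let $y=y(n)$ satisfy $y\to\infty$ and $y=O(\sqrt n)$. Then for large $n$, with probability at least $1-e^{-cn\varepsilon/y}$,*

$$D(Q_n)\le\frac{3\varepsilon}4+\sum_iw_i|Y_i|I(|Y_i|>Ay).\tag{4}$$

*Here $c$ depends only on $r,\kappa,A$.*

*Proof.* Put $V=|Y|/A$, $V_i=|Y_i|/A$, $\delta=\kappa\varepsilon/(8AC_0)$ and $\eta=\delta^{3/2}$. Since $Ee^V<\infty$, we can fix $L$ with

$$E|Y|I(V>L)\le\varepsilon/4,\qquad EV^{3/2}e^{V/2}I(V>L)\le\eta/2.$$

Let $D_L$ be the mean error of the kernel estimate for the bounded response $YI(V\le L)$, and set $\xi_i=V_iI(L<V_i\le y)$. Then

$$D(Q_n)\le D_L+\frac\varepsilon4+A\sum_iw_i\xi_i+\sum_iw_i|Y_i|I(V_i>y).\tag{5}$$

By Lemma 2, $P\{D_L>\varepsilon/4\}$ is exponentially small in $n$.

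For each $\lambda>0$, the set $\{i:H(\|X_i-x\|/h)>\lambda\}$ is either empty or the set of indices in a ball centered at $x$. Integration over $\lambda$ and (i) give

$$\sum_iW_{ni}(x)\xi_i\le\kappa^{-1}M_\xi(x).$$

This level-set argument is taken from Greblicki, Krzyżak and Pawlak (1984). The inequality also holds when the denominator vanishes, since a large ball contains the whole sample.

Next, $\xi_1^{3/2}/(2\sqrt y)\le\xi_1/2$, and $e^z\le1+ze^z$. Hence

$$E\exp\frac{\xi_1^{3/2}}{2\sqrt y}\le1+\frac\eta{4\sqrt y},\qquad P\Big\{\sum_i\xi_i^{3/2}>n\eta\Big\}\le e^{-n\eta/(4\sqrt y)}.$$

Apply Lemma 3 with $N=\delta n/y$. Outside an event of probability at most $e^{-n\eta/(4\sqrt y)}+2ne^{-N}$, we get

$$A\sum_iw_i\xi_i\le2A\kappa^{-1}C_0\delta=\varepsilon/4.$$

Since $y\to\infty$ and $N/\log n\to\infty$, the exceptional probabilities add up to at most $e^{-N/2}$ for large $n$. Now (4) follows from (5). ∎

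In (iv) we may assume $\beta_2\ge1$. Then $F(S_{x,\rho})\le\beta_2\min(\rho^d,1)$ for all $\rho>0$ and $x\in\operatorname{supp}F$.

**Lemma 5.** *(a) Let $0<a\le a'$ and $\alpha>0$. If a finite measure $\nu$ satisfies $\nu(S_{x,\rho})\ge\alpha\rho^d$ whenever $a\le\rho^d\le a'$, then*

$$\int G(\|u-x\|^d)\nu(du)\ge\alpha\int_0^{a'}G(\max(s,a))\,ds.$$

*(b) Under (iv), for $x\in\operatorname{supp}F$ and $a>0$,*

$$\int_{\|u-x\|^d>a}G(\|u-x\|^d)F(du)\le\beta_2\Theta(a).$$

*Proof.* For $0<\lambda<G(a)$, put $s_\lambda=\sup\{s:G(s)>\lambda\}\ge a$. The set $\{u:G(\|u-x\|^d)>\lambda\}$ has $\nu$-measure at least $\alpha\min(s_\lambda,a')$ in case (a), and $F$-measure at most $\beta_2\min(s_\lambda,1)$ in case (b). The integrand in (b) never exceeds $G(a)$. Both claims now follow from the identity, valid for every $a'>0$,

$$\int_0^{G(a)}\min(s_\lambda,a')\,d\lambda=\int_0^{a'}G(\max(s,a))\,ds.\qquad∎$$

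**Lemma 6.** *Assume (i), (ii) and $0<d\le r$. Then $y_n\to\infty$ and $y_n\le y_n^*$. Inequality (2) holds for $1\le y<y_n$ and fails for $y>y_n$.*

*Proof.* The function $\Theta$ is nonincreasing. So the left side of (2) is nondecreasing in $y$ and the right side is nonincreasing, which gives the last assertion. Since $\psi(y)\ge1$, (2) implies $\psi(y)/n<\varepsilon/y$, that is, $y<y_n^*$.

The function $s\mapsto H(s^{1/d})$ has a finite positive integral over $(0,\infty)$, because $H$ is bounded, $K$ is a density and $d\le r$. Also

$$h^{-d}\Theta(a)=\int_0^{h^{-d}}H\big(\max(s,ah^{-d})^{1/d}\big)\,ds.$$

Fix $y\ge1$. By dominated convergence, $h^{-d}\Theta(\varepsilon/y)\to0$, whereas $h^{-d}\Theta(\psi(y)/n)$ has a positive limit because $nh^d\to\infty$. Thus (2) holds for large $n$, and $y_n\to\infty$. ∎

## 3. PROOFS OF THE THEOREMS

### Proof of Theorem 1

(a) Apply Lemma 4 with $y=y_n^*$. Since $\psi(y)=u_n$, the sum in (4) vanishes except with probability at most

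$$ne^{-u_n}Ee^{\psi(|Y|/A)}.$$

As $u_n\ge\sqrt{n\varepsilon}$, this is at most $e^{-u_n/2}$ for large $n$. This proves (a).

(b) Let $Y\ge0$ be independent of $X$, with $P(Y>t)=e^{-\psi(t)}$. Then $\psi(Y)$ is standard exponential and $\psi(Y/2)\le\psi(Y)/2$, so (iii) holds with $A=2$.

Choose $\rho_0>0$ with $H(\rho_0)>0$. For $k\ge1$ put $z_k=8k2^k$ and $n_k=kz_k\psi(z_k)$. Since $H(t)\to0$, we can choose disjoint balls $U_1,U_2,\dots$ so small and so far apart that, for all $n\le n_k$,

$$\operatorname{diam}U_k\le\rho_0h_n,\qquad nH\Big(\operatorname{dist}\Big(U_k,\bigcup_{j\ne k}U_j\Big)\Big/h_n\Big)\le\kappa H(\rho_0).\tag{6}$$

Let $F$ spread mass $2^{-k}$ uniformly on $U_k$.

Fix $\varepsilon$, write $y=y_n^*$, and choose $k$ with $4\varepsilon/y\le2^{-k}<8\varepsilon/y$. For large $n$ we have $1/k\le\varepsilon\le k$. Then $y<z_k$ and $n=y\psi(y)/\varepsilon\le n_k$, so (6) applies.

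Suppose exactly one observation falls in $U_k$ and its response exceeds $y$. By (6), its weight is at least $1/2$ throughout $U_k$. Hence, for large $n$,

$$D(Q_n)\ge2^{-k}(y/2-EY)>\varepsilon.$$

Since $1\le n2^{-k}<8u_n$, the probability of this event is

$$n2^{-k}(1-2^{-k})^{n-1}e^{-\psi(y)}\ge e^{-17u_n}.\qquad∎$$

### Proof of Theorem 2

Lemma 6 gives $v_n=o(n)$.

*The upper bound.* Put $y=2y_n$, $a=\varepsilon/y$ and $b=\psi(y)/n$. By Lemma 6, $a\to0$, $na\ge\sqrt{n\varepsilon}/2$, and

$$\Theta(b)\le\psi(y)\Theta(a).\tag{7}$$

For each $j\ge1$ with $2^{-j}>a^{1/d}/4$, choose a maximal subset of $\operatorname{supp}F$ with mutual distances greater than $2^{-j}$, and take the balls of radius $2^{-j}$ about its points. By (iv) there are at most $C/a$ balls in all, each of $F$-measure at least $ca$. By Chernoff's bound, for large $n$, all of them satisfy $F_n(S)\ge F(S)/2$ with probability at least $1-e^{-cna}$. We work on this event.

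If $x\in\operatorname{supp}F$ and $a\le\rho^d\le1$, then $S_{x,\rho}$ contains one of the chosen balls with radius in $(\rho/4,\rho/2]$. Hence $F_n(S_{x,\rho})\ge c\rho^d$, and Lemma 5(a) gives

$$\sum_jK\Big(\frac{X_j-x}h\Big)\ge cn\Theta(a),\qquad x\in\operatorname{supp}F.\tag{8}$$

We claim that

$$\max_iw_i\le C\psi(y)/n.\tag{9}$$

The points $x$ where the denominator vanishes contribute at most $1/n\le b$ to $w_i$. Those with $\|x-X_i\|^d\le b$ contribute at most $\beta_2b$. If $\Theta(a)>0$, then by Lemma 5(b), (8) and (7), the other points contribute at most

$$\frac{\beta_2\Theta(b)}{cn\Theta(a)}\le Cb.$$

If $\Theta(a)=0$, then $\Theta(b)=0$ by (7), and they contribute nothing by Lemma 5(b). This proves (9).

Write $V_i=|Y_i|/A$. For $V_i>y$ we have $V_i\psi(y)\le y\psi(V_i)$. So by (9), the sum in (4) is at most

$$\frac{Cy}n\,T,\qquad T=\sum_i\psi(V_i)I(V_i>y).$$

Furthermore,

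$$Ee^{T/2}\le\big(1+e^{-y/2}Ee^{\psi(V_1)}\big)^n=e^{o(n/y)}.$$

By Markov's inequality, $P\{CyT/n>\varepsilon/4\}\le e^{-cn\varepsilon/y}$ for large $n$. Together with Lemma 4, this gives the upper bound.

*The lower bound.* We shall clear a ball of ordinary observations and place in it a sparse net of observations with large responses. Put

$$y=y_n/2,\qquad b=\psi(y)/n,\qquad a=\Lambda\varepsilon/y,\qquad R=a^{1/d},\qquad\ell=b^{1/d}/4,$$

where the constant $\Lambda\ge1$ will be chosen last. Until then no constant depends on $\Lambda$. By Lemma 6, $a\to0$, and for large $n$,

$$b<a,\qquad\psi(y)\ge2,\qquad\psi(y)\Theta(a)<\Theta(b).\tag{10}$$

Fix $x_0\in\operatorname{supp}F$, and let $S=S_{x_0,R}\cap\operatorname{supp}F$ and $U=S_{x_0,3R}$. Choose a maximal set $z_1,\dots,z_m$ in $S_{x_0,2R}\cap\operatorname{supp}F$ with mutual distances greater than $\ell$. The balls $S_{z_j,\ell/2}$ are disjoint subsets of $U$, so

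$$m\le Ca/b=Cna/\psi(y).$$

For large $n$ we have $m\le n/2$ and $F(U)\le1/2$.

Let $\Omega$ be the following event: each $S_{z_j,\ell/2}$ contains exactly one observation, these $m$ observations have responses greater than $y/B$, and $U$ contains no other observation. By (iv), (v) and $nb=\psi(y)\ge1$,

$$P(\Omega)\ge\Big(\frac n2\,\beta_1(\ell/2)^de^{-\psi(y)}\Big)^m(1-F(U))^n\ge e^{-Cna}.\tag{11}$$

Call the $m$ observations *inner*, and the others *outer*. Let $x\in S$ and $4\ell\le\rho\le R$. The balls $S_{z_j,\ell}$ cover $S_{x,\rho/2}\cap\operatorname{supp}F$, so by (iv) at least $c\rho^d/b$ of them meet this set. The corresponding inner points are within distance $\rho/2+3\ell/2<\rho$ of $x$. By Lemma 5(a) and (10), there is a $c_1>0$ such that on $\Omega$

$$\sum_{\rm inner}K\Big(\frac{X_i-x}h\Big)\ge\frac{2c_1}b\big(\Theta(b)-\Theta(a)\big)\ge\tau,\qquad\tau:=\frac{c_1\Theta(b)}b.\tag{12}$$

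By (10) again, $\tau>0$ and $\tau\ge c_1n\Theta(a)$.

Put $C_1=2\beta_2/c_1$, and fix $L$ with $4C_1E|Y|I(|Y|>L)\le\varepsilon$. Define

$$J_1=\frac1\tau\int_S\sum_{\rm outer}K\Big(\frac{X_i-x}h\Big)F(dx),$$

$$J_2=\frac1\tau\int_S\sum_{\rm outer}K\Big(\frac{X_i-x}h\Big)|Y_i|I(|Y_i|>L)F(dx).$$

Given $\Omega$ and the inner indices, each outer observation has the law of $(X,Y)$ conditioned on $X\notin U$. This law is at most twice the unconditional one. Every point outside $U$ is at distance more than $R$ from $S$. Apply Lemma 5(b), integrating first over $X_i$ in $J_1$ and first over $x$ in $J_2$. We obtain

$$E(J_1|\Omega)\le C_1F(S),\qquad E(J_2|\Omega)\le C_1E|Y|I(|Y|>L)\le\varepsilon/4.$$

Thus, with conditional probability at least $1/2$, both $J_1\le4C_1F(S)$ and $J_2\le\varepsilon$. In that case, (12) and Jensen's inequality for $t\mapsto1/(1+t)$ give

$$\int_S\sum_{\rm inner}W_{ni}\,dF\ge\frac{F(S)}{1+4C_1},\qquad\int_S\sum_{\rm outer}W_{ni}|Y_i|\,dF\le LF(S)+\varepsilon.$$

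Since $F(S)\ge\beta_1\Lambda\varepsilon/y$, it follows that

$$D(Q_n)\ge\int_S(Q_n-Q)\,dF\ge\frac{\beta_1\Lambda\varepsilon}{B(1+4C_1)}-\varepsilon-LF(S)-\int_S|Q|\,dF.$$

Take $\Lambda=\max\{1,3B(1+4C_1)/\beta_1\}$. The last two terms tend to zero, so $D(Q_n)>\varepsilon$ for large $n$. Since $na=2\Lambda v_n$, the lower bound follows from (11).

*The table.* Let $\psi(t)=t^q$. By Lemma 6, it is enough to examine (2) for large $y\le y_n^*$.

For compact support, let $s_0=\sup\{t^d:H(t)>0\}$. For small $h$ we have $\Theta(a)=h^d\theta(ah^{-d})$, where $\theta$ is a fixed bounded nonincreasing function, positive on $[0,s_0)$ and zero on $(s_0,\infty)$. Thus (2) holds if $y^q/n<s_0h^d<\varepsilon/y$. It fails if $y^q/n>s_0h^d$, and also if $\varepsilon/y<s_0h^d/2$ and $y$ is large. Hence

$$y_n\asymp\min\{\varepsilon h^{-d},(nh^d)^{1/q}\}.$$

For the Gaussian kernel, $\Theta(a)\asymp(h^d+a)\exp(-a^{2/d}/(2h^2))$ on $[0,1]$. Since its right side is at most $\Theta(0)$, (2) requires $\varepsilon/y\ge ch^d(\log y)^{d/2}$, as well as $y^{q+1}<n\varepsilon$. Conversely, it holds for large $y$ if $\varepsilon/y\ge Ch^d(\log y)^{d/2}$ and $2^dy^{q+1}\le n\varepsilon$. Hence

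$$y_n\asymp\min\{\varepsilon h^{-d}(\log(1/h))^{-d/2},(n\varepsilon)^{1/(q+1)}\}.$$

For a polynomial tail, $\Theta(a)\asymp h^{d(1+\gamma)}(h^d+a)^{-\gamma}$ on $[0,1]$. Up to constant factors, (2) reads $y^{q/\gamma}(h^d+y^q/n)<h^d+\varepsilon/y$. Hence

$$y_n\asymp\min\{(\varepsilon h^{-d})^{\gamma/(q+\gamma)},(n\varepsilon)^{\gamma/(q+q\gamma+\gamma)}\}.$$

Substitution in $v_n=n\varepsilon/y_n$ gives the table. ∎

### Proof of Theorem 3

Let $f$ be the density of $F$. Put $K_h=h^{-r}K(\cdot/h)$ and $\mu_t(x)=E(e^{tY}|X=x)$, using a regular conditional distribution on $[0,1]$.

(a) Hoeffding's bound $\mu_t(x)\le e^{tQ(x)+t^2/8}$ gives, for $0\le z\le1$,

$$\phi(x,z)\le e^{-2(z-Q(x))^2}\le1-(z-Q(x))^2/2.$$

Hence $\Gamma(\lambda)\le1+\lambda^2/2$ and $\Phi(\varepsilon)\le1-\varepsilon^2/2$.

For the first inequality we use, as Zhao does, a union bound over $e^{O(h^{-r})}$ events. Fix $\lambda\ge0$, $\delta>0$, a ball $S$, and a finite set $\mathcal T\subset R$ containing $0$. Define $\phi_{\mathcal T}$ and $\Gamma_{\mathcal T}$ like $\phi$ and $\Gamma$, with $t$ restricted to $\mathcal T$.

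Let $\mathcal G$ be the class of Borel functions $g:R^r\to[0,1]$ with $\int|g-Q|\,dF>\varepsilon$. For $x\in S$, let $t_g(x)$ be the smallest $t\in\mathcal T$ minimizing $e^{-tg(x)}\mu_t(x)$. Set $t_g=0$ outside $S$, and define

$$l_g(u,z)=\int K_h(u-x)\,t_g(x)(z-g(x))\,dx,\qquad u\in R^r,\ 0\le z\le1.$$

The definition of $Q_n$ gives $\sum_iK_h(X_i-x)(Y_i-Q_n(x))=0$ for every $x$, including those where the denominator vanishes. Therefore, when $D(Q_n)>\varepsilon$,

$$\sum_il_g(X_i,Y_i)=0\quad\text{for }g=Q_n\in\mathcal G.\tag{13}$$

For each of the finitely many $t\in\mathcal T$, the function $x\mapsto\int K_h(u-x)\mu_t(u)f(u)\,du$ converges to $\mu_tf$ in $L_1(R^r)$. So Jensen's inequality gives, uniformly in $g\in\mathcal G$,

$$\begin{aligned}
Ee^{l_g(X,Y)}&\le\int e^{-t_g(x)g(x)}\int K_h(u-x)\mu_{t_g(x)}(u)f(u)\,du\,dx\\
&\le\int\phi_{\mathcal T}(x,g(x))F(dx)+F(S^c)+o(1)\\
&\le\Gamma_{\mathcal T}(\lambda)-\lambda\varepsilon+F(S^c)+o(1).
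\end{aligned}\tag{14}$$

The class $\{l_g\}$ contains a $\delta$-net for the supremum norm with $e^{O(h^{-r})}$ members. To see this, write

$$l_g(u,z)=z(K_h*t_g)(u)-(K_h*(t_gg))(u).$$

The functions $t_g$ and $t_gg$ are uniformly bounded and vanish outside $S$. Replacing $K$ by a compactly supported Lipschitz function close to it in $L_1$ changes the two convolutions by a uniformly small amount. The new convolutions are uniformly bounded, vanish outside a fixed ball, and have Lipschitz constant $O(1/h)$. To any prescribed accuracy they are determined by their rounded values on a grid of $O(h^{-r})$ points. Choosing one $l_g$ for each pattern of rounded values gives the net.

By (13), $D(Q_n)>\varepsilon$ implies $\sum_il(X_i,Y_i)\ge-n\delta$ for some member $l$ of the net. Markov's inequality, (14) and $h^{-r}=o(n)$ yield

$$\limsup_nP\{D(Q_n)>\varepsilon\}^{1/n}\le e^\delta\{\Gamma_{\mathcal T}(\lambda)-\lambda\varepsilon+F(S^c)\}.$$

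Let $\delta\downarrow0$ and $S\uparrow R^r$, and let $\mathcal T$ increase to the rationals. The continuous functions $\phi_{\mathcal T}(x,\cdot)$ decrease to $\phi(x,\cdot)$. On a compact interval, the maxima of a decreasing sequence of continuous functions converge to the maximum of the limit. By dominated convergence, $\Gamma_{\mathcal T}(\lambda)\downarrow\Gamma(\lambda)$. Taking the infimum over $\lambda$ proves (a).

(b) By (a), $Q_n$ is one of the estimates $g_n$ in the statement, so it suffices to prove the lower bound for these. We use the change of measure argument of Bahadur (1960).

For real $t$ put $q_t(x)=E(Ye^{tY}|X=x)/\mu_t(x)$. The convex function $t'\mapsto e^{-t'q_t(x)}\mu_{t'}(x)$ has zero derivative at $t'=t$. Hence

$$\phi(x,q_t(x))=e^{-tq_t(x)}\mu_t(x).$$

For a bounded Borel function $t(\cdot)$, write $g(x)=q_{t(x)}(x)$ and

$$\Delta(t)=\int|g-Q|\,dF,\qquad p(t)=\int\phi(x,g(x))F(dx).$$

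Let $P'$ be the law with density $e^{t(X)(Y-g(X))}/p(t)$ with respect to the law of $(X,Y)$. Under $P'$ the regression function is $g$, and the density of $X$ with respect to $F$ lies between two positive constants. Consistency of $g_n$ therefore gives $\int|g_n-g|\,dF\to0$ in $P'$-probability. Also $t(X)(Y-g(X))$ has $P'$-mean zero. So if $\Delta(t)>\varepsilon$ and $\delta>0$, the event

$$\Big\{\int|g_n-Q|\,dF>\varepsilon,\quad\sum_it(X_i)(Y_i-g(X_i))\le n\delta\Big\}$$

has $P'$-probability tending to $1$. Its $P$-probability is at least $(1-o(1))p(t)^ne^{-n\delta}$. Thus

$$\liminf_nP\{D(g_n)>\varepsilon\}^{1/n}\ge\Phi_0(\varepsilon):=\sup\{p(t):\Delta(t)>\varepsilon\}.$$

It remains to prove that $\Phi_0(\varepsilon)\ge\Phi(\varepsilon)$. Put $\Delta^*=\sup_t\Delta(t)$, and suppose for the moment that $\varepsilon<\Delta^*$.

The set of pairs $(\Delta(t),p(t))$ is convex. Indeed, $F$ has no atoms, so Lyapunov's convexity theorem applies to the functions equal to $t_1$ on a Borel set and to $t_2$ on its complement. Hence $\Phi_0$ is concave and nonincreasing on $(-\infty,\Delta^*)$. A supporting line at $\varepsilon$ gives a $\lambda\ge0$ with

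$$p(t)+\lambda\Delta(t)\le\Phi_0(\varepsilon)+\lambda\varepsilon\quad\text{for all }t(\cdot).\tag{15}$$

Let $I_x$ be the convex hull of the support of the conditional law of $Y$ given $X=x$. The values $q_t(x)$, $t$ rational, are dense in $I_x$. The function $\phi(x,\cdot)$ vanishes outside $I_x$. It is continuous on $I_x$, because $-\log\phi(x,\cdot)$ is convex, lower semicontinuous, and finite in the interior of $I_x$.

In (15), choose $t(x)$ among the first $k$ rationals so as to maximize the integrand, and let $k\to\infty$. This gives

$$\int\max_{z\in I_x}\{\phi(x,z)+\lambda|z-Q(x)|\}F(dx)\le\Phi_0(\varepsilon)+\lambda\varepsilon.\tag{16}$$

We are done once we check, in each of the two cases, that $\varepsilon<\Delta^*$ and that the left side of (16) equals $\Gamma(\lambda)$.

If $I_x=[0,1]$ for $F$-almost all $x$, the same selection argument gives $\Delta^*=E\max(Q(X),1-Q(X))$, and both facts follow.

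If $\varepsilon\le s^4/9$, take the constant $t=2s^2/3\le1$. The derivative of $q_{t'}(x)$ in $t'$ is the variance of the tilted conditional law. For $0\le t'\le1$ the tilted density is at least $e^{-1}$, so this variance lies between $\operatorname{Var}(Y|X=x)/3$ and $1/4$. Using also $\mu_t\ge e^{tQ}$, we get

$$\Delta(t)\ge ts^2/3=2s^4/9>\varepsilon,\qquad p(t)\ge e^{-t^2/4}\ge1-s^4/9.$$

Thus $\varepsilon<\Delta^*$. Since $\Phi_0\le1$, (15) forces $\lambda\le1$. For $z\in[0,1]\setminus I_x$, the expression in braces in (16) is then at most $1$, which is its value at $z=Q(x)\in I_x$. So the left side of (16) equals $\Gamma(\lambda)$. ∎
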